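\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\dv}{\mathop{\mathrm{div}}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}

\begin{document}
\title{The Price of Instability:\\ Minimax Predictive Loss in Gaussian Regression\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Breiman argued that unstable regression procedures are hard to tune from the data. We prove a minimax form of this claim for Gaussian regression with $n$ observations and known unit variance. One of $M$ procedures is to be selected. Each has risk at most $2n$ and amplifies a small random perturbation of the response by a factor at most $S\ge2$ in mean square. Up to a power of $\log n$, the worst-case excess risk of the best selection rule over the best single procedure is
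\[
\min\{\sqrt{nS}\,\log M,\ n^{3/4}\sqrt{\log M},\ n\}.
\]
The cost of tuning thus grows as the square root of the instability until $S\log M=\sqrt n$, and then stops growing. Below this point, minimizing Stein's unbiased risk estimate is optimal up to logarithmic factors, also against Breiman's crystal ball. The lower bound holds for every selection rule. It is proved with specially constructed procedures that combine random codes and secret sharing.
\end{abstract}

\section{Introduction}

Choosing among fitted models by an estimate of their prediction error goes back to \citet{Mallows} and \citet{Akaike}. \citet{Stein} gave an unbiased risk estimate, now called SURE, for any weakly differentiable estimator of a normal mean, subject to integrability. Such criteria, along with cross-validation, are how tuning parameters are chosen in practice.

\citet{Breiman} asked how well this can work. He compared the statistician's choice with that of a crystal ball, which sees the true prediction errors, and called the difference the \emph{predictive loss}. From simulations and an analysis of a simple case, he concluded that the loss is large for procedures that react strongly to small changes in the data. This is a main reason for wanting stable procedures.

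The issue is acute for nonconvex penalties. \citet{FLY} proposed the likelihood adaptively modified penalties (LAMP), in which a concavity parameter trades stability for sparsity. They defined two qualitative notions of asymptotic stability, and assessed stability numerically by adding Gaussian noise to the data. They recommended the usual tuning criteria provided that the solutions are sufficiently stable, and asked for better ways to choose the concavity. This leaves a quantitative question. How much does a given amount of instability cost, if the tuning is done as well as possible?

For affine procedures there is a developed theory of selection and aggregation; see \citet{LB}, \citet{DS} and \citet{Bellec}. For general procedures, \citet{BGH} obtained oracle inequalities up to a constant factor, in terms of a family of approximating linear spaces. The closest work is \citet{BZ}. They expressed the mean squared error of SURE through the Jacobian of the procedure and derived oracle inequalities for SURE-tuned Lipschitz estimators. These bounds deteriorate as the Jacobian grows. However, like Breiman's experiments, they concern a particular criterion, and they leave open that another criterion is unaffected by instability. The minimax results of \citet{CLB} address a different matter, namely the accuracy lost by requiring an estimator to be stable.

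The aim of this paper is to find the cost of instability when all selection rules are allowed. We work in the Gaussian model with known variance, with procedures whose risk is at most twice that of the saturated fit. Theorem \ref{thm:main} gives the worst-case cost, relative to the procedure of smallest risk, up to a power of $\log n$. It confirms Breiman's claim over a range of instabilities, in which the cost grows as the square root of the instability and no criterion substantially improves on SURE. It also shows that the range ends: between two procedures, however unstable, one can always select at a cost $O(n^{3/4})$, and this exponent cannot be lowered. The upper bounds have short proofs, and the main contribution is the lower bound. The procedures used to prove it are built for the purpose, and we do not claim that they are penalized likelihood estimators.

Section 2 defines instability and predictive loss. Section 3 states the results, and Section 4 describes the least favorable procedures. Section 5 discusses what remains open. Auxiliary lemmas and all proofs are in the Appendix.

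\section{Instability and predictive loss}

We observe
\[
Y=\mu+Z,\qquad Z\sim N(0,I_n),
\]
where $\mu\in\R^n$ is unknown and unrestricted. A \emph{procedure} is a Borel map $f:\R^n\to\R^n$ from responses to fitted values. Any covariates are regarded as fixed and are absorbed into $f$. Given procedures $f_1,\dots,f_M$, for instance one method run on a grid of tuning parameters, write $L_i=\|f_i(Y)-\mu\|^2$ for the losses. A \emph{selection rule} $\hat\imath$ is a possibly randomized function of $Y$ with values in $\{1,\dots,M\}$. It may use complete knowledge of the maps $f_i$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $c,C$ are positive absolute constants that may change from line to line.

\begin{definition}[Instability]
The instability of a locally Lipschitz procedure is
\[
S(f)=\frac1n\mathop{\mathrm{ess\,sup}}_y\|\nabla f(y)\|_F^2 .
\]
For any other procedure, $S(f)=\infty$.
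\end{definition}

\begin{remark}
If $W\sim N(0,I_n)$, then $\E\|\nabla f(y)W\|^2/\E\|W\|^2=\|\nabla f(y)\|_F^2/n$. So $S(f)$ is the largest mean square amplification of a small random perturbation of the response.
\end{remark}

{\it Convex penalties}. Least squares, ridge regression and the LASSO have $1$-Lipschitz fitted values, so $S\le1$.

{\it Concave penalties}. Consider $\frac12\|y-X\beta\|^2+n\sum_jp_\lambda(|\beta_j|)$, where $X$ has full column rank and $p_\lambda(|t|)+\kappa t^2/2$ is convex. This covers SCAD, MCP, and the sigmoid and Poisson penalties of the LAMP family. If $\gamma=n\kappa/\lambda_{\min}(X^TX)<1$, the criterion is $(1-\gamma)$-strongly convex in $X\beta$. Hence $S\le(1-\gamma)^{-2}$.

{\it Best subset selection}. The fitted values jump, so $S=\infty$.

\begin{definition}[Minimax predictive loss]
Let $\mL(n,M,S)$ be the class of lists $(f_1,\dots,f_M)$ with $S(f_i)\le S$ and $\sup_\mu\E_\mu L_i\le2n$ for all $i$. Define
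\begin{align*}
\PL(n,M,S)&=\sup_{\mL(n,M,S)}\ \inf_{\hat\imath}\ \sup_\mu\big\{\E_\mu L_{\hat\imath}-\min_i\E_\mu L_i\big\},\\
\PL^*(n,M,S)&=\sup_{\mL(n,M,S)}\ \inf_{\hat\imath}\ \sup_\mu\big\{\E_\mu L_{\hat\imath}-\E_\mu\min_iL_i\big\}.
\end{align*}
\end{definition}

The benchmark in $\PL$ is the usual one in oracle inequalities, and the benchmark in $\PL^*$ is Breiman's crystal ball. Clearly $\PL\le\PL^*$. Both are nondecreasing in $M$ and $S$.

\section{Theoretical properties}

\subsection{The minimax rate}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, $M\ge2$ and $2\le S\le\infty$,
\[
\frac{\psi}{(\log n)^{C}}\le\PL(n,M,S)\le C\psi,
\]
where
\[
\psi=\min\{\sqrt{nS}\,\log M,\ n^{3/4}\sqrt{\log M},\ n\}.
\]
\end{theorem}

The first term in $\psi$ is the smallest when $S\log M\le\sqrt n$. If $M$ is at most a fixed power of $n$ and $S=n^a$ with $a>0$, the theorem says that
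\[
\PL=n^{\min\{(1+a)/2,\;3/4\}+o(1)} .
\]

\begin{remark}
For finite $S$ the procedures in the lower bound are Lipschitz. Continuity of the fit, which is a qualitative form of stability, therefore gives no protection in the worst case: at $S=\sqrt n$ the cost is already that of arbitrary procedures, up to logarithmic factors. The lower bound also remains true if the supremum in the definition of $S(f)$ is weakened to an expectation, since this only enlarges the class.
\end{remark}

\subsection{Rules that attain the rate}

The upper bound comes from two oracle inequalities. Neither needs the risk bound $2n$. Recall that $\mathrm{SURE}(f)=\|Y-f(Y)\|^2+2\dv f(Y)-n$.

\begin{theorem}\label{thm:sure}
Let $M\ge2$ and $V\ge1$, and suppose that $nS(f_i)\le V<\infty$ for all $i$. If $\hat\imath$ minimizes $\mathrm{SURE}(f_i)$, then for every $\mu$, with $R_*=\E_\mu\min_iL_i$,
\[
\E_\mu L_{\hat\imath}\le R_*+20\sqrt{R_*\log M}+48\sqrt V\log M .
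\]
\end{theorem}

This is a variant of the inequalities of \citet{BZ}, with the dependence on $M$ that Theorem \ref{thm:main} requires. The next result assumes no stability. Its proof shows that a rule exists, but does not give an algorithm.

\begin{theorem}\label{thm:any}
For any $M\ge2$ procedures and any $0<\varepsilon\le1$, there is a selection rule such that, for every $\mu$,
\[
\E_\mu L_{\hat\imath}\le(1+\varepsilon)\min_i\E_\mu L_i+\frac{15\sqrt n\log M}{\varepsilon}.
\]
\end{theorem}

In the range where instability matters, we obtain the optimality of SURE both for tuning and for estimating the loss.

\begin{corollary}\label{cor}
Let $n\ge n_0$ and $S\ge2$.
\begin{enumerate}
\item[(a)] If $M\ge2$ and $S\log M\le\sqrt n$, then
\[
(\log n)^{-C}\sqrt{nS}\log M\le\PL^*(n,M,S)\le C\sqrt{nS}\log M,
\]
and minimizing SURE attains the upper bound.
\item[(b)] Let $S\le\sqrt n$, and consider procedures with $S(f)\le S$ and risk at most $2n$. For each of them, SURE estimates the loss $L=\|f(Y)-\mu\|^2$ with mean absolute error at most $C\sqrt{nS}$. For one of them, every statistic $\hat L$ has $\sup_\mu\E_\mu|\hat L-L|\ge(\log n)^{-C}\sqrt{nS}$.
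\end{enumerate}
\end{corollary}

\section{Least favorable procedures}\label{sec:construction}

\subsection{Outline}

We hide an index $s^*\in\{1,\dots,M\}$ in the mean, and arrange that $f_{s^*}$ has smaller risk than any selection rule can achieve.

The coordinates are split into $m$ blocks of length $\ell$. In each block the mean is one of many random points, called anchors, and each anchor has a label. The density of anchors is critical. With probability near $1/2$ the data identify the true anchor, and with probability near $1/2$ they say nothing about its label. With probability of order $\ell^{-1/2}\log M$ the block is borderline: the true anchor is probable for someone who knows its label, and improbable for someone who has $M$ possible labels. Moving the fit a distance $A$ in the direction of the true anchor gains about $A\sqrt\ell$ in loss. This part draws on the sharp threshold for random constellations in Gaussian noise \citep{Poltyrev,IZF} and on the random labelling of \citet{Wyner}.

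A single block is rarely borderline. Repeating $s^*$ in many blocks would not help, because one readable block would disclose it. We therefore let the labels be shares of $s^*$ in a secret sharing scheme. The scheme is chosen so that the readable blocks often disclose nothing, while about $\sqrt m$ unread blocks are each enough to complete the secret. Someone who knows $s^*$ knows the labels of all these blocks. When $\sqrt m\approx\sqrt\ell/\log M$, one of them is likely to be borderline.

Apart from logarithms, the choice $A\approx\sqrt n$ gives instability $\ell/(\log M)^2$ and predictive loss $\sqrt{n\ell}$. The constraint $m\ell\le n$ limits $\ell$ to $\sqrt n\log M$. This accounts for the first two terms of $\psi$.

\subsection{The prior}

Write $b=\log M$ and $\Lambda=\log n$. Let $n$ be large, and assume for now that $b\le\sqrt n\,\Lambda^{-25}$. Put
\[
\ell=\big\lceil\min\{b^2S\Lambda^{22},\,b\sqrt n\}\big\rceil,\qquad
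m=\Big\lfloor\frac{\ell}{b^2\Lambda^{16}}\Big\rfloor,\qquad
A=\sqrt n\,\Lambda^{-12}.
\]
Choose a prime $Q\in[Mn,2Mn]$, and let $K=10\log Q$ and $\delta=K/\sqrt\ell$. Then $b\le K\le Cb\Lambda$ and
\begin{equation}\label{eq:par}
b^2\Lambda^{22}\le\ell\le A^2,\qquad m\ge1,\qquad m\ell<n,\qquad \delta\sqrt m\le C\Lambda^{-7}.
\end{equation}
From $y\in\R^n$ we take disjoint blocks $y_1,\dots,y_m\in\R^\ell$ and one further coordinate $y_0$, with unit vector $\mathbf e_0$.

Let $h$ be the monotone Boolean function on subsets of $\{1,\dots,m\}$ given by Lemma \ref{lem:share} in the Appendix. The sets with $h=1$ are those whose shares determine the secret. The \emph{pivotal set} of a subset $\mR$ is
\[
\mP(\mR)=\{j:\ h(\mR)=0,\ h(\mR\cup\{j\})=1\}.
\]

Let $\rho(t)=\min\{1,\max(t,0)\}$. For $x,y\in\R^\ell$, define the \emph{score}
\[
t(x,y)=(r^2-\|y-x\|^2)/2 .
\]
Let $Z'\sim N(0,I_\ell)$ and $t'=t(0,Z')$. By continuity we can fix $r$ so that
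\begin{equation}\label{eq:cal}
\E\sin^2\{\tfrac\pi2\rho(t'/K-1)\}=\tfrac12 .
\end{equation}
Define $\omega$ by $\varphi(y-x)=\omega e^{t(x,y)}/2$, where $\varphi$ is the $N(0,I_\ell)$ density.

For each block $j$ and each label $a\in\mathbb F_Q$, draw a set $\mC_{j,a}$ of $N$ anchors, independently and uniformly from a cube of volume $N/\omega$ in $\R^\ell$. The integer $N$ is chosen last and is as large as needed. Let $\mC_j=\bigcup_a\mC_{j,a}$. Almost surely all anchors are distinct.

Given the anchors, the prior is as follows. Draw $s^*$ uniformly from $\{1,\dots,M\}\subset\mathbb F_Q$, and split it into shares $a_1,\dots,a_m$ as in Lemma \ref{lem:share}. Draw $\mu_j$ uniformly from $\mC_{j,a_j}$, independently over $j$. Set all other coordinates of $\mu$ to zero.

\subsection{The procedures}

For a finite set $\mC$, a point $x\in\mC$ and a level $\theta>0$, define the \emph{gate}
\[
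g(x,y;\mC,\theta)=\rho\bigg(\frac{t(x,y)-\max\{\theta,\ \max_{x'\in\mC\setminus\{x\}}t(x',y)\}}{\theta}\bigg).
\]
At each $y$ it is positive for at most one $x\in\mC$. For $s=1,\dots,M$, the value $f_s(y)$ is obtained as follows.

\begin{itemize}
\item[S1.] If some $x\in\mC_j$ has $g=g(x,y_j;\mC_j,K)>0$, declare block $j$ \emph{read}, with the label of $x$, with probability $\sin^2(\pi g/2)$. Use independent coins for different blocks. Let $\mR$ be the set of read blocks.

\item[S2.] For $j\in\mP(\mR)$, let $a_j(s)$ be the unique label that, together with the labels read in S1, reconstructs the secret $s$.

\item[S3.] For $x\in\mC_{j,a}$, let
\[
c_{j,x}=\min\big\{g(x,y_j;\mC_{j,a},b/4),\ \rho(3-4t(x,y_j)/b)\big\}^2 .
\]
Let $\Sigma_s$ be the sum of $c_{j,x}$ over $j\in\mP(\mR)$ and $x\in\mC_{j,a_j(s)}$. For these pairs put $w^s_{j,x}=c_{j,x}/\max(1,\Sigma_s)$. For all other pairs put $w^s_{j,x}=0$.

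\item[S4.] Let $u_s\in\R^n$ have $j$th block $\ell^{-1/2}\sum_xw^s_{j,x}(x-y_j)$ and vanish outside the blocks. Let $k_s=\sum_{j,x}w^s_{j,x}$. Let $\bar u_s(y)$ and $\bar k_s(y)$ be their expectations over the coins.

\item[S5.] Put $e_s=(3-\|\bar u_s\|^2+\bar k_s\sqrt\ell/A)^{1/2}$ and
\[
f_s(y)=y+A(\bar u_s+e_s\mathbf e_0).
\]
\end{itemize}

Given the anchors, each $f_s$ is a deterministic map. The coordinate $e_s$ makes a move in the direction of a false anchor cost about as much as a move in the direction of the true one gains. Indeed, expanding the square gives
\begin{equation}\label{eq:loss}
L_s=\|Z\|^2+3A^2+2AZ_0e_s+A\sqrt\ell\ \E_{\rm coins}\Pi_s,
\end{equation}
where
\[
\Pi_s=\sum_{j,x}w^s_{j,x}\Big\{1+\frac2\ell\langle Z_j,x-Y_j\rangle\Big\}.
\]

\begin{lemma}\label{lem:stable}
For $n\ge n_0$ and every realization of the anchors, $1\le e_s\le2$ and $(f_1,\dots,f_M)\in\mL(n,M,S)$.
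\end{lemma}

\begin{lemma}\label{lem:gap}
Let $n\ge n_0$ and let $N$ be large enough. For every selection rule $\hat s$, which may depend on the anchors,
\[
\E\Pi_{\hat s}-\E\Pi_{s^*}\ge c\Lambda^{-10}.
\]
The expectations are over the anchors, the prior, the noise and all randomization.
\end{lemma}

\section{Discussion}

In the worst case, the cost of tuning is governed by the same quantity as the variance of SURE, the Frobenius norm of the Jacobian. As long as $S\log M\le\sqrt n$, this cost belongs to the problem. Cross-validation, the bootstrap or any other criterion can reduce it by at most logarithmic factors. Beyond that point, further instability does no additional harm relative to the procedure of smallest risk.

The power of $\log n$ in our lower bound is large, so the result identifies exponents and says little about moderate $n$. We do not know whether a logarithmic factor is necessary. We have also not determined the crystal ball loss $\PL^*$ when $S\log M>\sqrt n$.

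Particular families may be easier to tune than the worst case. Global minimizers of penalized least squares are monotone functions of the response, and it would be interesting to know whether this lowers the rate. The case of unknown variance and that of other generalized linear models are not treated here.

\appendix
\section{General results}

The first lemma is a form of the minimax theorem of decision theory.

\begin{lemma}\label{lem:minimax}
Let $B:\R^n\to[0,\infty]$. Suppose that for every finitely supported prior on $\{B<\infty\}$, some selection rule has $\E L_{\hat\imath}\le\E B(\mu)$. Then some selection rule has $\E_\mu L_{\hat\imath}\le B(\mu)$ for all $\mu$.
\end{lemma}

\begin{proof}
Identify a rule with its vector of selection probabilities. The rules form a convex, weakly compact subset of $L^2$ of the standard Gaussian measure. For each $\mu$ the risk is affine, and it is norm lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. By compactness, it suffices to meet the constraints on a finite subset $\Theta$ of $\{B<\infty\}$.

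The vectors in $\R^\Theta$ that dominate the risk vector of some rule form a nonempty, closed, convex, upward closed subset of the nonnegative orthant. If $B$ were outside this set, a nonnegative linear functional would separate them strictly. The separation persists when a small positive constant is added to every coefficient. After normalization, the coefficients are a prior that contradicts the hypothesis.
\end{proof}

The second lemma supplies the secret sharing scheme. It composes the threshold scheme of \citet{Shamir} along a formula, as in \citet{BL}. Monotone functions that often have about $\sqrt m$ pivotal variables were constructed by \citet{Talagrand}. We need one for which every share is a single field element, and use iterated majorities; compare \citet{MO}.

\begin{lemma}\label{lem:share}
For every $m\ge1$ there is a monotone Boolean function $h$ such that, for a uniformly random subset $\mR$ of $\{1,\dots,m\}$,
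\begin{equation}\label{eq:piv}
\E|\mP(\mR)|\ge\frac{c\sqrt m}{\log^2(2m)},\qquad \E|\mP(\mR)|^2\le Cm\log(2m).
\end{equation}
Moreover, for each prime $Q>m$, a secret in $\mathbb F_Q$ can be split into random shares $a_1,\dots,a_m\in\mathbb F_Q$ with the following properties.
\begin{enumerate}
\item[(i)] If $h(\mR)=0$, the law of the shares in $\mR$ does not depend on the secret.
\item[(ii)] If $h(\mR)=1$, the secret is a fixed linear function of the shares in $\mR$.
\item[(iii)] If $j\in\mP(\mR)$, then $a_j$ has a nonzero coefficient in the linear function for $\mR\cup\{j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$, let $h$ be the single variable. For $m\ge2$, let $m'=\lfloor\sqrt m\rfloor\ge\sqrt m/2$, and let $k\ge\sqrt m/3$ be the largest odd integer not exceeding $m'$. In the function for $m'$, replace each variable by the majority of $k$ new variables. Any remaining variables are unused. The depth $D$ of this recursion satisfies $2^D\le C\log(2m)$.

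Let $X$ be the number of variables whose flip changes $h$ at a uniform input. Let $X'$ and $\chi$ be the corresponding counts for the function for $m'$ and for one majority gate. Then $\chi\le k$ and
\[
\sqrt{k/2}\le\E\chi=k\binom{k-1}{(k-1)/2}2^{-(k-1)}\le\sqrt k .
\]
By symmetry, the output of a majority gate is a fair bit independent of $\chi$. So $X$ is distributed as a sum of $X'$ independent copies of $\chi$, independent of $X'$. Hence
\[
\E X=\E X'\,\E\chi,\qquad \E X^2\le k\,\E X'^2+k^{3/2}\E X'.
\]
Induction gives $4^{-D}\sqrt m\le\E X\le\sqrt m$ and $\E X^2\le(D+1)m$. Since $|\mP(\mR)|\le X$ and $\E|\mP(\mR)|=\E X/2$, we obtain \eqref{eq:piv}.

Assign the secret to the root of the formula. At a gate with $k$ inputs, draw a uniform polynomial over $\mathbb F_Q$ of degree at most $(k-1)/2$ whose constant term is the value assigned to the gate. Assign its values at $1,\dots,k$ to the inputs. Unused variables receive $0$. A majority of the input values determines the value of the gate linearly, and the law of a minority does not depend on it. Induction on the depth gives (i) and (ii). If (iii) failed, the shares in $\mR$ would determine the secret, contrary to (i).
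\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
By \eqref{eq:cal}, the median of $t'$ lies in $[K,2K]$. The median of $\chi^2_\ell$ is $\ell+O(1)$, so
\begin{equation}\label{eq:r}
r^2=\ell+O(K)\le2\ell .
\end{equation}
Thus $\|x-y\|^2\le2\ell$ whenever $t(x,y)\ge0$. As $k_s\le1$, we get $\|u_s\|^2\le2$, and $1\le e_s\le2$ by \eqref{eq:par}. Also $\|f_s(y)-y\|\le2A$, so the risk is at most $(\sqrt n+2A)^2\le2n$.

Put $\Gamma=\sqrt\ell/b\ge1$. We have $\nabla_yt(x,y)=x-y$, and a gate depends only on scores above its level. So the gates in S1 and the functions $c_{j,x}^{1/2}$ are $C\Gamma$-Lipschitz. In particular $\|\nabla c_{j,x}\|^2\le C\Gamma^2c_{j,x}$ almost everywhere.

First fix the outcome of S1, and regard $u_s$ and $k_s$ as functions of $y$. Write $u_s=v/\max(1,\Sigma_s)$. At most one anchor per block contributes to $v$, and the Jacobian of $v$ is block diagonal. Therefore
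\[
\|v\|^2\le2\Sigma_s,\qquad \|\nabla v\|_F^2\le C\Gamma^2\Sigma_s,\qquad \|\nabla\Sigma_s\|^2\le C\Gamma^2\Sigma_s .
\]
It follows that $\|\nabla u_s\|_F\le C\Gamma$. Since $k_s=\min(1,\Sigma_s)$, also $\|\nabla k_s\|\le C\Gamma$.

Now $\bar u_s$ is a finite mixture of these functions with Lipschitz weights. Let $p_j(y_j)$ be the probability that block $j$ is read, and let $\xi_j$ be the standardized indicator of that event. Differentiating the weights adds to the Jacobian a matrix whose $j$th block of columns is
\[
\E_{\rm coins}(u_s\xi_j)\,\frac{(\nabla p_j)^T}{\sqrt{p_j(1-p_j)}} .
\]
Blocks with $p_j\in\{0,1\}$ contribute nothing. Because $p_j=\sin^2(\pi g/2)$, the fraction has norm $\pi\|\nabla g\|\le C\Gamma$. The $\xi_j$ are orthonormal, so Bessel's inequality gives $\sum_j\|\E_{\rm coins}(u_s\xi_j)\|^2\le2$. Hence $\|\nabla\bar u_s\|_F\le C\Gamma$.

In the same way $\|\nabla\bar k_s\|\le C\Gamma$, and then $\|\nabla e_s\|\le C\Gamma$. For finite $S\ge2$ we conclude that
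\[
\|\nabla f_s\|_F\le\sqrt n+CA\Gamma\le\sqrt n+C\Lambda^{-1}\sqrt{nS}\le\sqrt{nS}.
\]
For $S=\infty$ no bound is required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
All $o(1)$ terms refer to $n\to\infty$ and are uniform in $M$, $S$ and $\hat s$. We call $\mu_j$ the true anchor of block $j$, and the other anchors false.

\medskip
Part 1 (Preliminary estimates).
The true score $t_j^*=t(\mu_j,Y_j)$ has the law of $t'$. By \eqref{eq:r} and $K=o(\sqrt\ell)$, its density is at most $C/\sqrt\ell$ everywhere and at least $c/\sqrt\ell$ on $[-K,2K]$. Its median lies in $[K,2K]$, so
\[
\alpha:=\P(t'<-K)=\tfrac12-O(\delta).
\]
Let $\tau(t)=\min\{\rho(4t/b-1),\rho(3-4t/b)\}^2$, which vanishes outside $(b/4,3b/4)$. Then
\[
\nu:=\E\tau(t')\ge cb/\sqrt\ell .
\]
We have $c_{j,x}\le\tau(t(x,Y_j))$, with equality unless another anchor with the same label has score above $b/4$.

Given the shares, the true anchors and the noise, the false anchors are independent and uniform in the cube. Hence, conditionally on these, for each label $a$ and each function $\phi\ge0$,
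\begin{equation}\label{eq:false}
\E\sum_{x\in\mC_{j,a},\ x\ne\mu_j}\phi(x-Y_j)\le\omega\int\phi=2\E\{e^{-t'}\phi(Z')\}.
\end{equation}

Realize the coins by independent uniform variables $U_j$, and put
\[
\mR^*=\big\{j:U_j<\sin^2\{\tfrac\pi2\rho(t_j^*/K-1)\}\big\},\qquad \mP=\mP(\mR^*).
\]
By \eqref{eq:cal}, $\mR^*$ is a uniformly random subset. Let $\gamma=2\nu\,\E|\mP|$. From \eqref{eq:par} and \eqref{eq:piv},
\begin{equation}\label{eq:gamma}
\gamma\ge c\Lambda^{-10},\qquad \nu\delta\,\E|\mP|^2=o(\gamma),\qquad \nu\big(\delta\sqrt m\;\E|\mP|^2\big)^{1/2}=o(\gamma).
\end{equation}
Indeed, the ratios of the last two expressions to $\gamma$ are $O(\Lambda^{-4})$ and $O(\Lambda^{-1})$. We shall show that $\E\Pi_{s^*}\le-\gamma/10$ and $\E\Pi_{\hat s}\ge-o(\gamma)$.

\medskip
Part 2 (Erased blocks).
Let
\[
\Phi_{j,a}(y)=\sum_{x\in\mC_{j,a}}\varphi(y-x)\,1\{t(x,y)<-K\},\qquad \Phi_0=\omega(\alpha-Q^{-2}).
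\]
Each summand is at most $\omega e^{-K}$. Given $Y_j$ and the share $a_j$, the sum over false anchors at $y=Y_j$ has variance at most $\omega^2e^{-K}$. Its conditional mean tends to $\omega\alpha$ in probability as $N\to\infty$, because $Y_j$ then lies deep inside the cube. By Chebyshev's inequality and $e^{-K}=Q^{-10}$, for $N$ large,
\begin{equation}\label{eq:reg}
\max_a|\Phi_{j,a}(Y_j)-\omega\alpha|\le\omega Q^{-2}
\end{equation}
with probability at least $1-CQ^{-5}$.

If \eqref{eq:reg} holds and $t_j^*<-K$, declare block $j$ \emph{erased} with probability $\Phi_0/\Phi_{j,a_j}(Y_j)$, using a new independent coin. This probability lies in $[1-CQ^{-2},1]$. Otherwise the block is not erased. Given the anchors and the shares,
\begin{equation}\label{eq:erase}
\P(Y_j\in dy,\ j\text{ erased})=\frac{\Phi_0}{N}\,1\{y\text{ satisfies \eqref{eq:reg}}\}\,dy .
\end{equation}
The right side does not depend on the shares, so an erased block carries no information about them.

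Let $\mG$ be the event that the following hold in every block:
\begin{enumerate}
\item[(G1)] \eqref{eq:reg} holds, and the block is erased if $t_j^*<-K$;
\item[(G2)] no false anchor has score above $K$;
\item[(G3)] every false anchor with positive score has $|\langle Z_j,x-Y_j\rangle|\le\ell/100$.
\end{enumerate}
By \eqref{eq:false}, (G2) fails in a given block with probability at most $2Qe^{-K}$. Likewise (G3) fails with probability at most $2Q\,\P(|\langle Z_j,Z'\rangle|>\ell/100)\le4Qe^{-c\ell}$, where $Z'$ is independent of $Z_j$. Hence $\P(\mG^c)\le CmQ^{-2}=o(\gamma)$. Also $|\Pi_s|\le1+C\max_j\|Z_j\|/\sqrt\ell$, and this bound has second moment at most $Cm$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\max_s|\Pi_s|1_{\mG^c}\le Cm/Q\le C/\ell=o(\gamma).
\end{equation}

On $\mG$ we have $\mR=\mR^*$, and all labels read in S1 are correct. Let $T_s$ and $F_s$ be the totals of the weights $w^s_{j,x}$ on true and on false anchors. A true anchor with positive weight has $\langle Z_j,\mu_j-Y_j\rangle=-\|Z_j\|^2=-\ell+O(K)$. Together with (G3), this gives on $\mG$
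\begin{equation}\label{eq:TF}
-1.02\,T_s+0.98\,F_s\le\Pi_s\le-0.98\,T_s+1.02\,F_s .
\end{equation}

\medskip
Part 3 (The procedure $f_{s^*}$).
On $\mG$, $a_j(s^*)=a_j$ for all $j\in\mP$. Condition on the shares and on $\mR^*$. The blocks remain independent. Note that $\P(j\notin\mR^*)=1/2$, and that $\tau(t_j^*)>0$ implies $j\notin\mR^*$. By \eqref{eq:false}, a false anchor with label $a_j$ and positive score exists with conditional probability at most $2\E e^{-t'}1\{t'>0\}\le C/\sqrt\ell$. Therefore, for $j\notin\mR^*$,
\[
\E(c_{j,\mu_j}\mid\mR^*)=(2-o(1))\nu,\qquad
\E\Big(\sum_{x\in\mC_{j,a_j},\ x\ne\mu_j}c_{j,x}\ \Big|\ \mR^*\Big)\le2e^{-b/4}\nu,
\]
where the second bound again uses \eqref{eq:false}. It gives $\E F_{s^*}1_\mG\le2^{-1/4}\gamma$.

Call block $i$ active if $c_{i,x}>0$ for some $x\in\mC_{i,a_i}$. For $i\notin\mR^*$ this has conditional probability at most $C\delta$. On $\mG$, if $j$ is the only active block in $\mP$, then $\Sigma_{s^*}\le1$ and $T_{s^*}=c_{j,\mu_j}$. By independence of the blocks and \eqref{eq:gamma},
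\[
\E T_{s^*}1_\mG\ge(1-o(1))\gamma-C\nu\delta\,\E|\mP|^2-\P(\mG^c)=(1-o(1))\gamma .
\]
Since $0.98-1.02\cdot2^{-1/4}>0.12$, \eqref{eq:bad} and \eqref{eq:TF} yield $\E\Pi_{s^*}\le-\gamma/10$.

\medskip
Part 4 (An arbitrary selection rule).
Let $\mN$ be the set of blocks that are not erased. For each $j$, let $\mF_j$ be generated by the anchors, $Y$, the coins $U_1,\dots,U_m$, the randomization of $\hat s$, the set $\mN\setminus\{j\}$, and the shares in that set. The weights $w^{\hat s}_{j,x}$ are $\mF_j$-measurable. Let $B_j\in\mF_j$ be the event that
\begin{itemize}
\item \eqref{eq:reg} holds in block $j$;
\item $\mR\subset\mN\setminus\{j\}$, and the labels read in S1 are correct;
\item $h(\mN\setminus\{j\})=0$.
\end{itemize}

Suppose that $B_j$ occurs and $w^{\hat s}_{j,x}>0$. We apply Bayes' formula, bringing in the likelihood of block $j$ last. By \eqref{eq:erase} and Lemma \ref{lem:share}(i), the secret is uniform on $\{1,\dots,M\}$ given the information from the other blocks. By S2, the share $a_j$ can equal the label of $x$ for only one value of the secret. So this label has probability at most $1/M$.

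The event $\mu_j=x$ therefore has unnormalized posterior weight at most $\varphi(Y_j-x)/(MN)$. By \eqref{eq:erase}, the event that $j$ is erased has weight $\Phi_0/N$. Since $t(x,Y_j)<3b/4$,
\[
\frac{\P(\mu_j=x\mid\mF_j)}{\P(j\text{ erased}\mid\mF_j)}
\le\frac{\omega e^{3b/4}}{2M\Phi_0}=(1+o(1))M^{-1/4}\le0.9 .
\]
If $j$ is erased then $\mu_j\ne x$, because $x$ has positive score. Multiplying by the weights and summing over $j$ and $x$, we obtain
\begin{equation}\label{eq:odds}
\E\sum_jw^{\hat s}_{j,\mu_j}1_{B_j}\le0.9\,\E F_{\hat s}.
\end{equation}

It remains to bound the weight on true anchors when $B_j$ fails. Let $\mH=\{j:t_j^*\ge-K\}$, which contains $\mR^*$. On $\mG$ we have $\mN=\mH$. If in addition $w^{\hat s}_{j,\mu_j}>0$, then $j\in\mP$, and $B_j$ can fail only through $h(\mH\setminus\{j\})=1$. Given $\mR^*$, the score $t_j^*$ is independent of $\mH\setminus\{j\}$. Hence
\begin{align*}
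\E\sum_jw^{\hat s}_{j,\mu_j}1_{B_j^c\cap\mG}
&\le\E\sum_{j\in\mP}\tau(t_j^*)\,h(\mH\setminus\{j\})\\
&\le2\nu\,\E\big[|\mP|\,1\{h(\mH)>h(\mR^*)\}\big].
\end{align*}
Blocks belong to $\mH$ independently, with probability $1/2+O(\delta)$. By monotonicity of $h$ and Pinsker's inequality,
\[
\P\{h(\mH)>h(\mR^*)\}=\E h(\mH)-\E h(\mR^*)\le C\delta\sqrt m .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:gamma}, the preceding expectation is $o(\gamma)$.

Combining this with \eqref{eq:odds} gives $\E T_{\hat s}\le0.9\,\E F_{\hat s}+o(\gamma)$. Now $1.02\cdot0.9<0.98$ and $T_{\hat s}+F_{\hat s}\le1$. So \eqref{eq:bad} and \eqref{eq:TF} yield $\E\Pi_{\hat s}\ge-o(\gamma)$. With Part 3 and \eqref{eq:gamma}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sure}]
For a Lipschitz map $d$, write $\mD(d)=\langle Z,d(Y)\rangle-\dv d(Y)$. Then
\begin{equation}\label{eq:sure}
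\mathrm{SURE}(f)-\|f(Y)-\mu\|^2=\|Z\|^2-n-2\mD(f-\mu).
\end{equation}
Consequently $L_{\hat\imath}-L_i\le2\mD(f_{\hat\imath}-f_i)$ for every $i$.

We use the standard Gaussian change of variables. Fix $d=f_k-f_i$ and $0<\eta\le1/(4\sqrt V)$, so that $\|\eta\nabla d\|_F\le1/2$. The map $z\mapsto z-\eta d(\mu+z)$ is a bi-Lipschitz bijection of $\R^n$. Hence
\[
\E\big[\exp\{\eta\langle Z,d\rangle-\eta^2\|d\|^2/2\}\det(I-\eta\nabla d)\big]=1 .
\]
The power series of the logarithm gives $\log\det(I-\eta\nabla d)\ge-\eta\dv d-1/4$. Thus $\E\exp\{\eta\mD(d)-\eta^2\|d\|^2/2\}\le e^{1/4}$. Summing over the at most $M^2$ differences and applying Jensen's inequality,
\[
\E\max_d\{\mD(d)-\eta\|d\|^2/2\}\le3\eta^{-1}\log M .
\]

Let $\Delta=\E_\mu L_{\hat\imath}-R_*$, which is finite. Take for $i$ the index of the smallest loss, and use $\|f_{\hat\imath}-f_i\|^2\le2L_{\hat\imath}+2L_i$. This gives
\[
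\Delta\le6\eta^{-1}\log M+2\eta(2R_*+\Delta).
\]
As $\eta\le1/4$, we get $\Delta\le12\eta^{-1}\log M+8\eta R_*$. Choose $\eta^{-1}=4\sqrt V+\sqrt{R_*/\log M}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
The argument rests on the fact that a relative change of order $n^{-1/2}$ in the noise level is hard to detect. The same fact underlies sample amplification \citep{AGHSV}.

Take a finitely supported prior on the set where $\min_i\E_\mu L_i<\infty$. Let $I=I(\mu)$ be an index of smallest risk. For the values $i$ taken by $I$, put
\[
q_i(y)=\P(I=i\mid Y=y),\qquad \tilde\mu_i(y)=\E(\mu\mid Y=y,I=i),
\]
and let $\tilde\mu(y)=\E(\mu\mid Y=y)$. Direct differentiation gives $\nabla\log q_i=\tilde\mu_i-\tilde\mu$, which is bounded.

Let $G=\E\|\tilde\mu_I-\tilde\mu\|^2$. Since $\E(\tilde\mu_I-\tilde\mu\mid Y)=0$, we have $G=\E\langle\mu-Y,\tilde\mu_I-\tilde\mu\rangle$. Gaussian integration by parts, given $\mu$, then shows that
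\[
G=-\E\langle Z,\nabla\log q_I(Y)\rangle=\E\big[(\|Z\|^2-n)\log\{1/q_I(Y)\}\big].
\]
For $u>0$ we have $\P\{q_I(Y)\le u\}\le Mu$. So $\log\{1/q_I(Y)\}$ has $L^2$ norm at most $\log M+\sqrt2$, and
\[
G\le\sqrt{2n}\,(\log M+\sqrt2)\le5\sqrt n\log M .
\]

Let $\hat\imath$ minimize $\|f_i(Y)-\tilde\mu(Y)\|$. Then
\begin{align*}
\E L_{\hat\imath}&\le\E\|\mu-\tilde\mu\|^2+\E\|f_I-\tilde\mu\|^2\\
&\le\E\|\mu-\tilde\mu_I\|^2+G+(1+\varepsilon)\E\|f_I-\tilde\mu_I\|^2+(1+\varepsilon^{-1})G\\
&\le(1+\varepsilon)\E L_I+3G/\varepsilon .
\end{align*}
Lemma \ref{lem:minimax} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, always selecting $f_1$ gives $\PL\le2n$. For finite $S$, Theorem \ref{thm:sure} with $V=nS$ and $R_*\le2n$ gives
\begin{equation}\label{eq:up}
\PL\le\PL^*\le C\sqrt{nS}\log M .
\end{equation}
If $\log M\le\sqrt n$, Theorem \ref{thm:any} with $\varepsilon=n^{-1/4}\sqrt{\log M}$ gives $\PL\le17n^{3/4}\sqrt{\log M}$. If $\log M>\sqrt n$, the same bound follows from $\PL\le2n$.

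For the lower bound, suppose first that $b\le\sqrt n\,\Lambda^{-25}$, and use the construction of Section \ref{sec:construction}. For each realization of the anchors, let $\hat s$ be the Bayes selection rule. By \eqref{eq:loss}, Lemma \ref{lem:gap}, $1\le e_s\le2$ and $\sqrt\ell\ge c\Lambda^{11}$,
\[
\E L_{\hat s}-\E L_{s^*}\ge cA\sqrt\ell\,\Lambda^{-10}-CA\ge cA\sqrt\ell\,\Lambda^{-10}.
\]
Fix a realization of the anchors for which this inequality holds. It then holds for every selection rule, because $\hat s$ is Bayes. Given $(\mu,s^*)$, the observation is $N(\mu,I_n)$, so $\E L_{s^*}$ is at least the prior mean of $\min_s\E_\mu L_s$. By Lemma \ref{lem:stable},
\[
\PL(n,M,S)\ge cA\sqrt\ell\,\Lambda^{-10}\ge c\Lambda^{-22}\min\{b\sqrt{nS},\ n^{3/4}\sqrt b\}.
\]

If $b>\sqrt n\,\Lambda^{-25}$, apply this bound with $M'=\lfloor\exp(\sqrt n\,\Lambda^{-25})\rfloor\le M$. Monotonicity in $M$ gives $\PL(n,M,S)\ge cn\Lambda^{-47}$. In both cases $\PL\ge\psi\Lambda^{-C}$.
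\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from \eqref{eq:up} and Theorem \ref{thm:main}.

For the upper bound in (b), use \eqref{eq:sure} together with the inequality $\E\mD(d)^2\le\E\|d\|^2+\E\|\nabla d\|_F^2$, valid for Lipschitz $d$ \citep{Stein,BZ}.

For the lower bound, take the pair of procedures given by Theorem \ref{thm:main} with $M=2$. Suppose that both losses could be estimated with mean absolute error at most $\Delta$ for all $\mu$. Selecting the smaller estimate would then have excess risk at most $2\Delta$. Hence $\Delta\ge(\log n)^{-C}\sqrt{nS}$.
\end{proof}

\end{document}
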